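# How large can the likelihood be when estimation is tailored to the objective?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A correctly specified likelihood can bring out-of-sample risk far below that of the *innate* estimator, which optimizes the objective in sample. This is known when the number of parameters, $p$, is fixed. For the usual plug-in estimator it can fail once $p$ is comparable to the sample size, $n$. We show that the advantage itself survives far beyond $p=n$. In an exponential family, one should maximize the conditional expectation of the criterion given the sufficient statistic. This recovers all but a fraction $O(\kappa/n)$ of the gain promised by the Cramér–Rao bound, where $\kappa$ is the Poincaré constant of the score, as soon as $n$ exceeds $\kappa$ by a logarithmic factor. In particular, every log-concave exponential family can be used with full efficiency with up to $\exp(c\sqrt n)$ parameters. No estimator can improve on the order $\kappa/n$ in general.

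*Keywords:* Estimation, Efficiency, Many Parameters, Sufficiency, LinEx Loss

*JEL Classification:* C13, C51, C53, C55

## 1 Introduction

A likelihood is useful because it restricts the distribution of the data, and it is credible only if it does not restrict too much. Models for many variables therefore tend to have many parameters, often more than there are observations. In this paper we ask whether such a model can still improve a decision, and how it should be used.

The setting is that of Hansen and Dumitrescu (2020). A parameter $\theta$ is chosen from a sample $\mathcal X$ and judged by a criterion $Q(\mathcal Y,\theta)$ on a second sample. The *innate* estimator, $\hat\theta$, maximizes $Q(\mathcal X,\theta)$. The *likelihood-based* estimator, $\tilde\theta=\theta(\tilde\vartheta)$, plugs the maximum likelihood estimator of $\vartheta\in\mathbb R^p$ into the formula for the optimal decision. Hansen and Dumitrescu prove that $\tilde\theta$ is asymptotically efficient under correct specification, and they note that its superiority does not depend on $p$. They end by asking whether a misspecified likelihood should be abandoned or replaced by a better one, given the danger of overfitting. Their asymptotics hold $p$ fixed, so they cannot say what a larger model costs.

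An example shows what is at stake. Let each observation consist of $p$ independent exponential variables with unknown means, and suppose that we forecast $p^{-1/2}\sum_i\log X_{ti}$ under quadratic loss. The innate estimator has criterion risk $\pi^2/12\approx0.82$, and the efficiency bound is $1/2$. The risk of the likelihood-based estimator is about $1/2+p/(8n)$, so it can be arbitrarily worse than the innate estimator although the model is correct. Now let $S$ be the sufficient statistic, and consider the *conditional* estimator
$$\bar\theta=\arg\max_\theta\ \mathbb E[Q(\mathcal X,\theta)\mid S].$$
Its risk tends to $1/2$, however large $p/n$ is.

We show that this is a general phenomenon, which needs neither independent coordinates nor a special objective. The sample size required to exploit a likelihood is governed by the Poincaré constant $\kappa$ of its standardized score. For every quadratic objective, the conditional estimator recovers all but a fraction $17\kappa/n$ of the possible gain over the innate estimator. This holds in finite samples, once $n$ exceeds $\kappa$ by a logarithmic factor. For every log-concave exponential family it suffices that $n\geq C\log^2(2p)$. For general concave criteria, the risk formulas of Hansen and Dumitrescu, under both correct and local-to-correct specification, hold for $\bar\theta$ in these dimensions. Conversely, there are families in which every estimator has excess risk of order $\min(1,\kappa/n)$.

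The case for estimating with the actual objective goes back to Granger (1969) and Weiss (1996). Elmachtoub et al. (2023) and Lan et al. (2025) compare it with likelihood methods in stochastic optimization, for fixed $p$. Conditioning on a sufficient statistic is due to Rao (1945) and Blackwell (1947), and Portnoy (1977) established its asymptotic efficiency in exponential families of fixed dimension. With growing dimension, Portnoy (1988) obtains asymptotic normality of maximum likelihood when $p^2/n\to0$. The bias corrections of Koltchinskii and Zhilova (2021) and Koltchinskii (2022) estimate smooth functions of $\vartheta$ efficiently for $p\leq n^\alpha$, $\alpha<1$. We can pass $p=n$ because a decision defined by an objective depends on the model only through expectations.

The closest mathematical results concern the central limit theorem. For scalar variables, the projection inequality of Johnson and Barron (2004) and the eigenvalue bounds of Johnson (2020) give an inequality like our Theorem 1, of order $\kappa J/n$. Here $J$ is the Fisher information for location of a single observation. That quantity is infinite for exponential and uniform variables, and whenever there are more sufficient statistics than variables. In our results such a quantity enters only through its logarithm, and only in the condition on $n$. This is what makes high dimensions tractable. The proof uses Stein kernels, constructed as in Courtade et al. (2019). It multiplies them across distinct observations, much as Robins et al. (2008) and Kong and Valiant (2018) expand inverse matrices in U-statistics.

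Section 2 contains the framework and the main results. Section 3 applies them to asymmetric loss with many assets, and Section 4 concludes. All proofs are in the two appendices.

## 2 Theoretical Framework

The sample $\mathcal X=(X_1,\dots,X_n)$ is iid with distribution $P$. Each observation may include covariates $Z_t$, whose distribution is unrestricted. Given $Z_t=z$, the observation has density
$$\exp\{\vartheta'T(x)-\psi(\vartheta,z)\},\qquad \vartheta\in\Xi\subset\mathbb R^p,$$
with respect to a known measure $\nu(dx\mid z)$. Thus $S=\sum_tT(X_t)$ and $\mathcal Z=(Z_1,\dots,Z_n)$ are jointly sufficient. We write $Mf=\int f\,dM$ for a measure $M$, and $\hat P$ for the empirical distribution.

We suppose that $T$ is square integrable and that the information matrix $\Sigma=\mathbb E\operatorname{var}(T\mid Z)$ is nonsingular. The standardized score is
$$\xi=\Sigma^{-1/2}\{T-\mathbb E(T\mid Z)\}.$$
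A *test function* is a measurable function $g(w,z)$ that is continuously differentiable in $w\in\mathbb R^p$, with $g(0,z)$ and the gradient $\nabla g$ in $w$ both bounded.

**Assumption 1.** *For some $\kappa<\infty$ and every test function $g$,*
$$\mathbb E\operatorname{var}\{g(\xi,Z)\mid Z\}\leq\kappa\,\mathbb E|\nabla g(\xi,Z)|^2 .$$

This is a Poincaré inequality, and linear functions show that $\kappa\geq1$. The constant need not grow with $p$. It equals one for a Gaussian score, and for independent blocks it is the largest of their constants.

For $f\in L^2(P)$, define
$$\Pi f=\mathbb E(f\mid Z)-Pf+\xi'\mathbb E(\xi f),\qquad f^\perp=f-Pf-\Pi f .$$
The function $\Pi f$ is the projection of $f$ on the scores of the model. Hence $\operatorname{var}(\Pi f)/n$ is the Cramér–Rao bound for estimating $Pf$, and an efficient estimator has error close to $\hat P\Pi f$. The sample mean has the additional variance $\operatorname{var}(f^\perp)/n$.

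**Definition 1.** The *efficiency gap* of an estimated distribution $M$ is
$$\varepsilon(M)=\sup_f\frac{n\,\mathbb E\big(Mf-Pf-\hat P\Pi f\big)^2}{\operatorname{var}f},$$
where the supremum is over all nonconstant $f\in L^2(P)$.

No smoothness is required of $f$. The empirical distribution has gap one, unless the model places no restriction on $P$.

### 2.1 Conditional Estimator

**Definition 2.** Let $Q(\mathcal X,\theta)=\sum_tq(X_t,\theta)$, and define the distribution $\bar P$ by $\bar Pf=\mathbb E(\hat Pf\mid S,\mathcal Z)$. The *conditional estimator* $\bar\theta$ maximizes
$$\bar Q(\mathcal X,\theta)=n\bar Pq(\cdot,\theta)=\mathbb E[Q(\mathcal X,\theta)\mid S,\mathcal Z].$$

By sufficiency, $\bar Q$ involves no unknown parameter, and $\vartheta$ is never estimated. Since $\bar Q$ and $Q$ have the same expectation, the two criteria are coherent at every sample size.

**Assumption 2.** *For some $m\leq n/2$ and $J\geq1$,*
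$$\{\mathbb E\,v'\nabla g\}^2\leq J|v|^2\,\mathbb Eg^2$$
*for all $v\in\mathbb R^p$ and all test functions $g$, evaluated at $(\xi_1+\dots+\xi_m,Z_1,\dots,Z_m)$.*

In words, some partial sum of the scores has Fisher information for location at most $J$ in every direction. A very crude value of $J$ will do, and Section 2.2 removes the assumption.

**Theorem 1** (Efficiency in any dimension). *Suppose that Assumptions 1 and 2 hold and that*
$$n\geq8\kappa\{6+\log(\kappa J)\}.\tag{1}$$
*Then $\varepsilon(\bar P)\leq17\kappa/n$. Moreover, for every $f\in L^2(P)$, the estimator $\bar Pf$ is unbiased and*
$$\operatorname{var}(\Pi f)\leq n\operatorname{var}(\bar Pf)\leq\operatorname{var}(\Pi f)+\frac{17\kappa}{n}\operatorname{var}(f^\perp).\tag{2}$$

To interpret (2), take $q(x,\theta)=-\frac12|f(x)-\theta|^2$, with $f$ of any dimension. Let $\mathcal Y$ be an independent sample of size $n$ and let $\theta_*=Pf$. The criterion risk of an estimator $\check\theta$ is $R_n(\check\theta)=\mathbb E[Q(\mathcal Y,\theta_*)-Q(\mathcal Y,\check\theta)]$, and the efficiency bound is $R_0=\frac12\operatorname{tr}\operatorname{var}(\Pi f)$. Summing (2) over coordinates gives
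$$R_0\leq R_n(\bar\theta)\leq R_0+\frac{17\kappa}{n}\{R_n(\hat\theta)-R_0\}.$$

The proof must show that $\hat Pf^\perp$ is nearly uncorrelated with every function $F$ of $S$. Integrating by parts in one observation turns this covariance into an expression in $\nabla F$. Since $S$ is a sum, the derivative can then be removed by integrating by parts in a *different* observation. This leaves an error, which is passed to a third observation, and so on. Averaging over the choice of observations makes the errors decay geometrically, so Assumption 2 is needed only for an exponentially small remainder.

Both assumptions follow from log-concavity alone.

**Corollary 1** (Log-concave families). *There is a universal constant $C$ with the following property. Suppose that there are no covariates and that $T$ has a log-concave density under one, and hence every, $\vartheta$. If $n\geq C\log^2(2p)$, then the conditions of Theorem 1 hold at every $\vartheta$ with $\kappa\le C\log(2p)$, and*
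$$\varepsilon(\bar P)\leq \frac{C\log(2p)}{n}.$$

The corollary covers Gaussian location families, gamma scale families with shape at least one, and Wishart families with more degrees of freedom than variables. It also covers their truncations to arbitrary convex sets. The parameter need not be sparse or bounded.

The Gaussian likelihood with unknown covariance matrix is not of this type, but its symmetry permits a direct calculation. The form of $\bar P$ in this model is classical, see Ghurye and Olkin (1969).

**Proposition 1.** *In the multivariate Gaussian model with unknown mean and covariance matrix, $\varepsilon(\bar P)\leq3/n$ for every $n\geq2$ and any number of variables.*

### 2.2 The Case with a Singular Sufficient Statistic

When $T$ contains interactions or regressors, its distribution given $Z$ is typically singular, and Assumption 2 may be hard to verify. We avoid the assumption by conditioning on a slightly perturbed statistic. Barber and Janson (2022) use a related perturbation for testing.

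Fix any reference value $\vartheta^\circ\in\Xi$ and a small $\sigma>0$, and let $G\sim \mathrm N(0,I_p)$ be independent of the data. Define
$$K_\vartheta(y)f=\mathbb E_\vartheta(\hat Pf\mid S+\sigma G=y,\ \mathcal Z),\qquad \bar P_\sigma=K_{\vartheta^\circ}\Big(S+\sigma\sqrt{\tfrac p{p+1}}\,G\Big).$$
Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $\Sigma$.

**Theorem 2.** *Suppose that Assumption 1 holds, that $\sigma^2\leq\lambda_{\min}$, and that $(p+1)\sigma^2|\vartheta-\vartheta^\circ|^2\leq1$. If (1) holds with $J=\lambda_{\max}/\sigma^2$, then $\varepsilon(\bar P_\sigma)\leq49\kappa/n$.*

The reference value need not be close to the truth. Suppose that $p$, $\lambda_{\max}$, $1/\lambda_{\min}$ and $|\vartheta-\vartheta^\circ|$ are bounded by powers of $n$. Then $\sigma$ can be a negative power of $n$, and the gap vanishes whenever $\kappa\log n=o(n)$. Two examples indicate the size of $\kappa$.

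*Regression.* Let $T=H(Z)Y$ for a known matrix function $H$, where $Y\in\mathbb R^d$ is log-concave given $Z$. The bound of Klartag (2023), stated in Appendix A, gives $\kappa\leq CL\log(2d)$, where $L$ bounds the largest eigenvalue of $\operatorname{var}(\xi\mid Z)$. For a single equation this eigenvalue is a leverage with mean $p$. If $L=O(p)$, efficiency holds with $o(n/\log n)$ regressors.

*Interactions.* Let $x\in[-1,1]^d$ have density proportional to
$$\exp\Big(\sum_i\vartheta_ix_i+\sum_{\{i,j\}}\vartheta_{ij}x_ix_j-|x|^2\Big),$$
where each variable interacts with at most $D$ others and $\sum_j|\vartheta_{ij}|\leq1$. The negative log density has Hessian at least $I$, so $x$ has Poincaré constant at most one (Brascamp and Lieb, 1976). By Cauchy–Schwarz, $|\nabla_x\beta'T(x)|^2\leq2(D+1)|\beta|^2$. Hence $\kappa\leq2(D+1)/\lambda_{\min}$, whatever the number of variables.

### 2.3 Correct and Local-to-Correct Specification

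We now turn to general objectives. The family, its dimension, the distribution $P$ and the criterion may all change with $n$. The dimension $k$ of $\theta$ is fixed.

**Assumption 3.** *The function $q(x,\theta)$ is concave in $\theta\in\mathbb R^k$ and square integrable under $P$. For some $\theta_0$,*
$$q(x,\theta_0+u)-q(x,\theta_0)=u's(x)+r(x,u),$$
*where, under $P$:*

*(i) $\mathbb Es=0$, $|s|^2$ is uniformly integrable, $\operatorname{var}s\to B$, and $\operatorname{var}(\Pi s)\to B_0$;*

*(ii) for each $u$, $n\mathbb Er(X,u/\sqrt n)\to-\frac12u'Au$ and $n\operatorname{var}r(X,u/\sqrt n)\to0$, where $A$ is positive definite.*

These are the usual conditions for concave M-estimation, and they allow kinked criteria such as quantile loss.

Let $\mathcal X$ and $\mathcal Y$ be independent samples of size $n$ from $dP_*=(1+\eta/\sqrt n)\,dP$. The functions $\eta$ are uniformly bounded and satisfy $P\eta=0$, $P(\eta s)\to c_1$ and $P(\eta\Pi s)\to c_0$. Correct specification is the case $\eta=0$. Let $\theta_*$ maximize $P_*q(\cdot,\theta)$. The asymptotic criterion risk $R(\check\theta)$ is the mean of the limit distribution of $Q(\mathcal Y,\theta_*)-Q(\mathcal Y,\check\theta)$.

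**Theorem 3** (Criterion risk). *Let Assumption 3 hold. Suppose that the conditions of Theorem 1 hold with $\kappa/n\to0$, or that the model is that of Proposition 1. Put $b=A^{-1}(c_0-c_1)$. Then*
$$\sqrt n(\bar\theta-\theta_*)\xrightarrow{d}\mathrm N(b,\ A^{-1}B_0A^{-1}),$$
*and*
$$R(\bar\theta)=\tfrac12\operatorname{tr}\{A^{-1}B_0\}+\tfrac12b'Ab,\qquad R(\hat\theta)=\tfrac12\operatorname{tr}\{A^{-1}B\}.$$
*The same holds with $\bar P_\sigma$ in place of $\bar P$ under the conditions of Theorem 2 with $\kappa/n\to0$.*

The matrix $A^{-1}B_0A^{-1}$ is the Cramér–Rao bound for $\theta$. So $R(\bar\theta)$ is the risk that Hansen and Dumitrescu (2020, Theorems 2 and 3) derive for the likelihood-based estimator with $p$ fixed. By Corollary 1, it is attained in every log-concave family with $p\leq\exp(c\sqrt n)$, for a universal $c>0$.

The theorem also gives the price of enlarging a likelihood. The bias $b$ depends only on the part of $\eta$ that lies outside the model. The matrix $B_0$ grows only to the extent that the new scores are correlated with $s$, and it never exceeds $B$. There is no separate charge for the number of parameters.

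### 2.4 A Lower Bound for All Estimators

The dependence on $\kappa$ is not an artifact of conditioning or of unbiasedness.

**Theorem 4.** *Let $n\geq2$, $\kappa\geq8$ and $\delta>0$. There are an exponential family, a ball $\Xi$ of parameters and a scalar quadratic criterion with the following properties. Throughout $\Xi$, Assumption 1 holds with constant $\kappa$, Assumption 2 holds with $J=4$, $R_0\leq\delta$ and $R_n(\hat\theta)\leq\frac12$. Yet every estimator satisfies*
$$\sup_{\vartheta\in\Xi}R_n(\check\theta)\geq2^{-12}\min(1,\kappa/n).$$

The order in Theorem 1 is therefore the best possible. When $\kappa\geq n$, the Cramér–Rao bound can promise an arbitrarily large improvement over the innate estimator, while no procedure reduces its maximal risk by more than a constant factor.

## 3 The Case with Asymmetric Loss and Many Assets

Hansen and Dumitrescu forecast a cross-sectional average of log volatilities under the LinEx loss $L_c(x)=c^{-2}(e^{cx}-cx-1)$, with $L_0(x)=x^2/2$. We consider a stylized version in which all three estimators are explicit.

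Let $X_{t1},\dots,X_{tp}$ be independent exponential variables with unknown means. Put $Y_t=p^{-1/2}\sum_i\log X_{ti}$ and $q(X_t,\theta)=-L_c(Y_t-\theta)$. With $a=c/\sqrt p$ and $S_i=\sum_tX_{ti}$,
$$\hat\theta=\frac1c\log\Big(\frac1n\sum_te^{cY_t}\Big),\qquad \tilde\theta=\frac1{\sqrt p}\sum_i\log\frac{S_i}n+\frac pc\log\Gamma(1+a),$$
$$\bar\theta=\tilde\theta+\frac pc\log\frac{n^a\Gamma(n)}{\Gamma(n+a)}.\tag{3}$$
Expressions at $c=0$ are read as limits. If $p/n\to\gamma\in(0,\infty)$, then
$$R(\hat\theta)=\frac{e^{c^2\pi^2/6}-1}{2c^2},\qquad R(\tilde\theta)=\frac12+\frac\gamma8,\qquad R(\bar\theta)=\frac12,\tag{4}$$
see Appendix B.2. Table 1 evaluates these expressions.

**Table 1: Criterion Risk Relative to the Innate Estimator**

| $c$ | $\tilde\theta$, $\gamma=1$ | $\tilde\theta$, $\gamma=4$ | $\tilde\theta$, $\gamma=16$ | $\bar\theta$, any $\gamma$ |
|---|---|---|---|---|
| 0 | 0.760 | 1.216 | 3.040 | 0.608 |
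| 0.5 | 0.614 | 0.983 | 2.457 | 0.491 |
| 1 | 0.299 | 0.478 | 1.196 | 0.239 |

Under symmetric loss the plug-in estimator has lost its whole advantage at $\gamma\approx2.58$. For the 646 assets in their application, this corresponds to a sample of 250 days. The conditional estimator keeps the full advantage at every $\gamma$.

## 4 Conclusion

We have studied the value of a large likelihood for a given objective. Mapping the maximum likelihood estimator into a decision can destroy that value, because the estimation errors in many parameters accumulate. Conditioning the criterion on the sufficient statistic preserves it. The sample size this requires is set by the concentration of the score, and the number of parameters can be far larger than the number of observations.

The results assume independent observations and continuously distributed scores. Serial dependence and discrete data are not covered, and we do not know whether the logarithm in (1) can be removed. Outside special cases, $\bar Q$ must be computed by simulation. Finally, the conditional estimator remains exposed to misspecification. Within the scope of our theorems, that exposure can be reduced by enlarging the model, without the asymptotic variance ever exceeding that of the innate estimator.

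## A Appendix: Proofs of the Results in Section 2

We write $\|\cdot\|$ for the $L^2$ norm of a random variable or vector.

**Lemma A.1.** *Under Assumption 1, to each $h\in L^2(P)$ with $\mathbb E(h\mid Z)=0$ there corresponds a vector field $V_h\in L^2(P;\mathbb R^p)$, linear in $h$, such that*
$$\mathbb E[h\,g(\xi,Z)]=\mathbb E[V_h'\nabla g(\xi,Z)]\tag{A.1}$$
*for all test functions $g$. It satisfies $\|V_h\|^2\leq\kappa\|h\|^2$ and $\mathbb EV_h=\mathbb E(\xi h)$.*

**Proof.** We have $|\mathbb E(hg)|=|\mathbb E[h\{g-\mathbb E(g\mid Z)\}]|\leq\sqrt\kappa\,\|h\|\,\|\nabla g\|$. So $\nabla g\mapsto\mathbb E(hg)$ is a well-defined bounded functional on the space of gradients. Let $V_h$ be its Riesz representer in the closure of that space in $L^2(P;\mathbb R^p)$. Taking $g$ linear in $w$ gives the mean of $V_h$. □

**Lemma A.2.** *Let $\zeta$ be a square integrable vector independent of $\mathcal X$, and put $W=\sum_{t=1}^n\xi_t+\zeta$. Suppose that Assumption 1 holds, that Assumption 2 holds with $\xi_1+\dots+\xi_m+\zeta$ as the first argument, where $m=0$ is allowed, and that (1) holds. Then, for all $f\in L^2(P)$,*
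$$\|\mathbb E(\hat Pf^\perp\mid W,\mathcal Z)\|^2\leq\frac{17\kappa}{n^2}\|f^\perp\|^2 .$$

**Proof.** Put $h=f^\perp$ and normalize so that $\|h\|=1$. Then $\mathbb E(h\mid Z)=0$ and $\mathbb E(\xi h)=0$.

*Step 1: Duality.* Test functions $F=F(W,\mathcal Z)$ are dense among the square integrable functions of $(W,\mathcal Z)$. It therefore suffices to prove
$$|\mathbb E[(\hat Ph)F]|\leq\frac{\sqrt{17\kappa}}n\|F\|.$$
Averaging $F$ over permutations of $\mathcal Z$ leaves the left side unchanged and does not increase $\|F\|$. So we may assume that $F$ and $\nabla F$ are invariant under permutations of the observations. The left side is then $|\mathbb E[h(X_1)F]|$.

*Step 2: Repeated integration by parts.* Define the matrix function $\tau$ by $\tau v=V_{v'\xi}$, and put $D=I-\tau$. Lemma A.1 gives $\mathbb E\tau=I$, and hence
$$\mathbb ED=0,\qquad\mathbb E|Dv|^2=\mathbb E|\tau v|^2-|v|^2\leq\kappa|v|^2 .$$
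It also gives $\mathbb EV_h=0$ and $\|V_h\|^2\leq\kappa$.

Let $w$ be a square integrable vector that depends only on $X_1,\dots,X_{j-1}$. Apply (A.1) to $X_j$, with $\zeta$ and all other observations held fixed. This gives $\mathbb E[(w'\xi_j)F]=\mathbb E[\{\tau(X_j)w\}'\nabla F]$, that is,
$$\mathbb E[w'\nabla F]=\mathbb E[(w'\xi_j)F]+\mathbb E[\{D(X_j)w\}'\nabla F].\tag{A.2}$$
Define
$$w_1=V_h(X_1),\qquad w_j=D(X_j)w_{j-1},\qquad u_j=w_{j-1}'\xi_j\qquad(j\geq2).$$
Put $N=n-m$ and $K=\lfloor N/(4\kappa)\rfloor$. By (1), $N\geq n/2\geq24$ and $K\geq5+\log(\kappa J)$. Applying (A.1) to $X_1$, and then (A.2) for $j=2,\dots,K$, we obtain
$$\mathbb E[h(X_1)F]=\sum_{j=2}^K\mathbb E[u_jF]+\mathbb E[w_K'\nabla F].\tag{A.3}$$
By independence, $\|w_j\|^2\leq\kappa^j$ and $\|u_j\|^2=\|w_{j-1}\|^2\leq\kappa^{j-1}$.

*Step 3: Averaging.* Each of $u_j$ and $w_j$ is a product of $j$ independent factors with mean zero, one for each of $X_1,\dots,X_j$. It therefore vanishes when any one argument is integrated out.

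Let $\bar u_j$ and $\bar w_K$ be the averages of $u_j$ and $w_K$ over all permutations of $X_1,\dots,X_N$. By the symmetry of $F$, they may replace $u_j$ and $w_K$ in (A.3). Now $\bar u_j$ is an average of $\binom Nj$ terms, one for each subset of $j$ observations, and each term has norm at most $\|u_j\|$. Terms that belong to different subsets, of the same or different sizes, are orthogonal, because some observation appears in only one of them. The same reasoning applies to $\bar w_K$. With $a_j=\kappa^{j-1}/\binom Nj$, this gives
$$\Big\|\sum_{j=2}^K\bar u_j\Big\|^2\leq\sum_{j=2}^Ka_j,\qquad\|\bar w_K\|^2\leq\kappa a_K .$$

*Step 4: The remainder.* Given $X_1,\dots,X_N$, the vector $\bar w_K$ is constant and Assumption 2 applies to the remaining variables. With Cauchy–Schwarz, this yields $|\mathbb E[\bar w_K'\nabla F]|\leq\sqrt J\,\|\bar w_K\|\,\|F\|$. Hence
$$|\mathbb E[h(X_1)F]|\leq\Big\{\Big(\sum_{j=2}^Ka_j\Big)^{1/2}+(\kappa Ja_K)^{1/2}\Big\}\|F\|.$$
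For $j<K$ we have $a_{j+1}/a_j=\kappa(j+1)/(N-j)\leq1/3$. Thus $\sum_{j=2}^Ka_j\leq\frac32a_2$ and $\kappa Ja_K\leq\kappa J3^{2-K}a_2\leq a_2/27$. The square of the factor in braces is at most
$$\Big(\sqrt{\tfrac32}+\sqrt{\tfrac1{27}}\Big)^2\frac{2\kappa}{N(N-1)}\leq2.01\cdot\frac{24}{23}\cdot\frac{8\kappa}{n^2}\leq\frac{17\kappa}{n^2}.\qquad\square$$

**Proof of Theorem 1.** The variable $\hat P\Pi f$ is a function of $(S,\mathcal Z)$, so
$$\bar Pf-Pf=\hat P\Pi f+\bar Pf^\perp .\tag{A.4}$$
The two terms are orthogonal, since $\mathbb E[(\hat P\Pi f)(\bar Pf^\perp)]=\mathbb E[(\hat P\Pi f)(\hat Pf^\perp)]=0$. With $\zeta=0$, the pairs $(W,\mathcal Z)$ and $(S,\mathcal Z)$ generate the same $\sigma$-field. Both claims now follow from Lemma A.2. □

**Proof of Corollary 1.** Klartag (2023) proves that a log-concave vector in $\mathbb R^d$ with identity covariance satisfies the Poincaré inequality with constant at most $C_1\log(2d)$, where $C_1$ is universal. So Assumption 1 holds with $\kappa=C_1\log(2p)$. By Lemma B.1, Assumption 2 holds with $m=3$ and $J=384p^2$. The right side of (1) is then at most $C\log^2(2p)$. □

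**Proof of Proposition 1.** The problem is affine invariant, so take $X_t\sim \mathrm N(0,I)$. The law of the data matrix is invariant under the orthogonal $n\times n$ matrices that fix $(1,\dots,1)'$, and $S$ is a maximal invariant of this group. Hence $\bar P$ is the law of $\sum_t\alpha_tX_t$ given the data, where $\alpha$ is uniform on $\{\sum_t\alpha_t=1,\ \sum_t\alpha_t^2=1\}$.

Let $\varrho$ be the inner product of two independent copies of $\alpha$. The scores span the Hermite polynomials of degrees one and two, so $f^\perp=\sum_{j\geq3}f_j$, where $f_j$ is the Hermite component of degree $j$. Mehler's formula gives
$$\|\bar Pf^\perp\|^2=\sum_{j\geq3}\|f_j\|^2\,\mathbb E\varrho^j .$$
Here $\varrho=\{1+(n-1)\omega\}/n$, where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. Its odd moments vanish, $\mathbb E\omega^2=1/(n-1)$ and $\mathbb E\omega^4\leq3/(n-1)^2$. Therefore $\mathbb E\varrho^3=(3n-2)/n^3$, and $|\mathbb E\varrho^j|\leq\mathbb E\varrho^4\leq(3n^2-2)/n^4$ for $j\geq4$. All these moments are at most $3/n^2$, and (A.4) completes the proof. □

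**Proof of Theorem 2.** First consider the infeasible estimator $M=K_\vartheta(S+\sigma G)$. Put $\zeta=\sigma\Sigma^{-1/2}G$. Gaussian integration by parts gives the condition of Lemma A.2 with $m=0$ and $J=\lambda_{\max}/\sigma^2$. Thus $\|Mf^\perp\|\leq\sqrt{17\kappa}\,\|f^\perp\|/n$.

Write $\Pi f$ as $\beta'T$ plus a function of $Z$, where $\beta'\Sigma\beta\leq\|\Pi f\|^2$. A conditional expectation predicts $\beta'S$ at least as well as $\beta'(S+\sigma G)$ does, so
$$\|M\Pi f-\hat P\Pi f\|=\frac1n\big\|\mathbb E(\beta'S\mid S+\sigma G,\mathcal Z)-\beta'S\big\|\leq\frac{\sigma|\beta|}n\leq\frac{\|\Pi f\|}n .$$
Adding the two bounds and using Cauchy–Schwarz gives $\varepsilon(M)\leq(17\kappa+1)/n\leq18\kappa/n$.

Given $\mathcal Z$ and $S+\sigma G=y$, the density of the sample is proportional to $\exp\{(\vartheta+y/\sigma^2)'S-|S|^2/(2\sigma^2)\}$. Hence $K_{\vartheta^\circ}(y)=K_\vartheta(y-\sigma^2\Delta)$ with $\Delta=\vartheta-\vartheta^\circ$. It follows that $\bar P_\sigma$ is obtained from $M$ by replacing the noise distribution $\mathrm N(0,\sigma^2I)$ with $\mathrm N(-\sigma^2\Delta,\frac p{p+1}\sigma^2I)$. The ratio of the second density to the first has supremum
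$$(1+1/p)^{p/2}\exp\{(p+1)\sigma^2|\Delta|^2/2\}\leq e.$$
Since the noise is independent of the data, $\varepsilon(\bar P_\sigma)\leq e\,\varepsilon(M)\leq49\kappa/n$. □

**Proof of Theorem 3.** We use the following convexity lemma (Pollard, 1991; Hjort and Pollard, 1993). Suppose that random concave functions satisfy
$$\Lambda(u)=u'\ell_n-\tfrac12u'Au+o_p(1)\tag{A.5}$$
for each $u$, with $\ell_n=O_p(1)$. Then (A.5) holds uniformly on compact sets, a maximizer exists with probability tending to one, and it equals $A^{-1}\ell_n+o_p(1)$.

For a distribution $M$, consider the concave function
$$\Lambda_M(u)=nM\{q(\cdot,\theta_0+u/\sqrt n)-q(\cdot,\theta_0)\}=\sqrt n\,u'Ms+nMr_u,$$
where $r_u=r(\cdot,u/\sqrt n)$. Let $M$ be $\bar P$ or $\bar P_\sigma$, so that $\varepsilon=\varepsilon(M)\to0$. When the data are drawn from $P$, Definition 1 gives
$$\sqrt nMs=\sqrt n\hat P\Pi s+o_p(1),\qquad\|nMr_u-nPr_u\|^2\leq2(1+\varepsilon)\,n\operatorname{var}r_u\to0 .$$
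So (A.5) holds with $\ell_n=\sqrt n\hat P\Pi s$. For the empirical distribution of either sample it holds with $\ell_n=\sqrt n\hat Ps$, by Chebyshev's inequality. The likelihood ratio of $P_*^n$ to $P^n$ has bounded second moment, $(1+P\eta^2/n)^n$, so these expansions remain valid under $P_*$. For $M=P_*$, (A.5) holds with $\ell_n=c_1$, because $\sqrt n|P(\eta r_u)|\leq\|\eta\|(n\operatorname{var}r_u)^{1/2}\to0$. Consequently,
$$\sqrt n(\bar\theta-\theta_*)=A^{-1}(\sqrt n\hat P\Pi s-c_1)+o_p(1),\qquad\sqrt n(\hat\theta-\theta_*)=A^{-1}(\sqrt n\hat Ps-c_1)+o_p(1).$$

Next we verify Lindeberg's condition. It holds for $s$ and $\mathbb E(s\mid Z)$ by uniform integrability. For a unit vector $v$, Assumption 1 applied to $v'\xi$ times indicators of $Z$ gives $\mathbb E\{(v'\xi)^2\mid Z\}\leq\kappa$. Applied to smooth truncations of $(v'\xi)^2$, it then gives $\mathbb E(v'\xi)^4\leq4\kappa+\kappa=o(n)$. So the part of $\Pi s$ that is linear in $\xi$ satisfies Lyapunov's condition. In the Gaussian model, $\Pi s$ is a quadratic polynomial with bounded variance, and hence with bounded fourth moment. Since $dP_*/dP\to1$ uniformly, under $P_*$
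$$\sqrt n\hat P\Pi s\xrightarrow{d}\mathrm N(c_0,B_0),\qquad\sqrt n\hat Ps\xrightarrow{d}\mathrm N(c_1,B).$$

Finally, let $\delta_n=\sqrt n(\check\theta-\theta_*)$ for either estimator. The uniform expansion for the sample $\mathcal Y$ gives
$$Q(\mathcal Y,\theta_*)-Q(\mathcal Y,\check\theta)=\tfrac12\delta_n'A\delta_n-\delta_n'(\sqrt n\hat P_{\mathcal Y}s-c_1)+o_p(1).$$
The vector in parentheses is independent of $\delta_n$ and has a centered normal limit. Taking the mean of the limit distribution gives both risks. □

**Proof of Theorem 4.** Put $\ell=\min(\kappa,n)$ and $u_0=\sqrt\ell/(4n)\leq1/4$. Choose $p$ so large that $a=\sqrt{\ell/(2p)}\leq\min(1/2,\delta)$.

*The family.* An observation is $X=(U,T)$. At $\vartheta=0$, let $U$ be uniform on $[-1,1]$ and $T\mid U\sim \mathrm N(0,vI_p)$, where $v=1+aU\in[\frac12,\frac32]$. Tilt this distribution by $e^{\vartheta'T}$, and write $u=a|\vartheta|^2/2$. Then $U$ has density proportional to $e^{uU}$, $T\mid U\sim \mathrm N(v\vartheta,vI_p)$, and
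$$\psi(\vartheta)=\tfrac12|\vartheta|^2+\lambda(u),\qquad0\leq\lambda(u)=\log\frac{\sinh u}u\leq\frac{u^2}6 .$$
Let $\Xi=\{\vartheta:u\leq u_0\}$ and $q=-\frac12(U-\theta)^2$. Then $\theta_*=\lambda'(u)$ and $R_n(\hat\theta)\leq\frac12$.

*The assumptions.* On $\Xi$ we have $a^2|\vartheta|^2\leq a/2\leq1/4$. The matrix $\Sigma=(\mathbb Ev)I+a^2\operatorname{var}(U)\vartheta\vartheta'$ therefore has eigenvalues in $[\frac12,2]$. Since $\operatorname{cov}(T,U)=a\operatorname{var}(U)\vartheta$, it follows that $R_0\leq a^2|\vartheta|^2\leq\delta$. Given $U$, the score $\xi$ is Gaussian with precision matrix $\Sigma/v\preceq4I$, so Assumption 2 holds with $m=1$ and $J=4$.

The uniform distribution on $[-1,1]$ has Poincaré constant $4/\pi^2$, so that of $U$ is at most $4e^{2u}/\pi^2\leq1$. Write $T=v\vartheta+\sqrt v\,G$. The derivative of $\mathbb E\{g(T)\mid U\}$ in $U$ is $a\,\mathbb E[\{\vartheta+G/(2\sqrt v)\}'\nabla g\mid U]$. Splitting the variance given $U$, and using the Gaussian Poincaré inequality and Cauchy–Schwarz, we find
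$$\operatorname{var}g(T)\leq\big(\tfrac32+a^2|\vartheta|^2+\tfrac12a^2p\big)\mathbb E|\nabla g|^2 .$$
As $\Sigma\succeq I/2$, Assumption 1 holds with constant $\frac72+\frac\ell2\leq\kappa$.

*The lower bound.* Draw the coordinates of $\vartheta$ independently and uniformly from $\{\pm\rho\}$, where $\rho^2=2u_0/(ap)$. Every draw has $\theta_*=\lambda'(u_0)\geq u_0/4$, while $\theta_*=0$ at $\vartheta=0$. Let $\vartheta_1$ and $\vartheta_2$ be independent draws. The likelihood ratio of the mixture to $P_0^n$ has second moment
$$\mathbb Ee^{n\{\psi(\vartheta_1+\vartheta_2)-\psi(\vartheta_1)-\psi(\vartheta_2)\}}\leq e^{n(4u_0)^2/6}\,\mathbb Ee^{n\vartheta_1'\vartheta_2}\leq e^{1/6}e^{n^2p\rho^4/2}=e^{5/12}<2 .$$
The total variation distance is therefore at most $\frac12$. Because $x^2+(x-y)^2\geq y^2/2$, the average of the mean squared errors under the two hypotheses is at least $\lambda'(u_0)^2/8\geq u_0^2/128$. Multiplying by $n/2$ gives $2^{-12}\ell/n$. □

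## B Appendix: Auxiliary Results

### B.1 A Crude Information Bound

**Lemma B.1.** *Suppose that there are no covariates and that $\xi$ is log-concave. Then the inequality in Assumption 2 holds with $m=3$ and $J=384p^2$.*

**Proof.** The inequality is preserved under $L^2$ limits. We may therefore replace $\xi$ by $(\xi+\epsilon G)/\sqrt{1+\epsilon^2}$ and let $\epsilon\to0$ at the end. The density is then $e^{-\phi}$ with $\phi$ smooth and convex, and $\mathbb E|\nabla\phi(\xi)|^2<\infty$. Let $w_0$ minimize $\phi$. Integration by parts gives $\mathbb E\nabla\phi(\xi)=0$ and $\mathbb E(\xi-w_0)'\nabla\phi(\xi)=p$. By convexity,
$$0\leq\phi(\xi)-\phi(w_0)\leq(\xi-w_0)'\nabla\phi(\xi).$$
For an independent copy $\xi^\circ$, convexity also gives
$$(\xi^\circ-w_0)'\nabla\phi(\xi)\leq\{\phi(\xi^\circ)-\phi(w_0)\}+(\xi-w_0)'\nabla\phi(\xi).$$
The right side is nonnegative with mean at most $2p$. The left side has mean zero, so its mean absolute value is at most $4p$.

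A log-concave density on $\mathbb R$ with unit variance is bounded by one (Lovász and Vempala, 2007). Hence $\mathbb E|v'(\xi^\circ-w_0)|\geq|v|/4$ for all $v$, and we conclude that $\mathbb E|\nabla\phi(\xi)|\leq16p$.

Fix a unit vector $v$ and condition on the components of $\xi_1,\xi_2,\xi_3$ orthogonal to $v$. Let $b_t$ be the total variation of the conditional density of $v'\xi_t$. The $b_t$ are independent, with mean $\mathbb E|v'\nabla\phi(\xi)|\leq16p$. Bobkov et al. (2014) prove that the sum of three independent variables whose densities have total variations $b_1,b_2,b_3$ has Fisher information at most $\frac12(b_1b_2+b_1b_3+b_2b_3)$. Integrating by parts along $v$ and applying Cauchy–Schwarz gives
$$\{\mathbb E\,v'\nabla g\}^2\leq\tfrac32(16p)^2\,\mathbb Eg^2 .\qquad\square$$

### B.2 Derivation of (3) and (4)

Let $\mu_i=\mathbb EX_{ti}$. For any distribution $M$, the optimal decision is $c^{-1}\log Me^{cY}$. Since $\mathbb EX_{ti}^a=\mu_i^a\Gamma(1+a)$, this gives $\hat\theta$ and $\tilde\theta$. Given $S$, the ratios $X_{1i}/S_i$ are independent $\mathrm{Beta}(1,n-1)$ variables with $a$th moment $\Gamma(1+a)\Gamma(n)/\Gamma(n+a)$. This gives (3).

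Put $H=e^{c(Y-\theta_*)}$. Then $s=(H-1)/c$ and $r(X,u)=-HL_c(-u)$. For each fixed $j$,
$$\mathbb EH^j=\{\Gamma(1+ja)/\Gamma(1+a)^j\}^p\to\exp\{j(j-1)c^2\pi^2/12\}.$$
The coordinates of the score are $X_{ti}/\mu_i-1$, and each has covariance $a$ with $H$. So Assumption 3 holds with
$$A=1,\qquad B=(e^{c^2\pi^2/6}-1)/c^2,\qquad B_0=pa^2/c^2=1.$$
When $c=0$, we have $s=Y-\theta_*$ and $r=-u^2/2$, so $A=1$, $B=\pi^2/6$ and $B_0=1$. Corollary 1 and Theorem 3 now give $R(\hat\theta)$ and $R(\bar\theta)$.

Finally,
$$\log\Gamma(n+a)-\log\Gamma(n)=a\log n-\frac a{2n}+O\Big(\frac{|a|}{n^2}+\frac{a^2}n\Big),$$
so (3) implies $\sqrt n(\bar\theta-\tilde\theta)\to\sqrt\gamma/2$. Thus $\sqrt n(\tilde\theta-\theta_*)\xrightarrow{d}\mathrm N(-\sqrt\gamma/2,1)$, and the last step in the proof of Theorem 3 gives $R(\tilde\theta)=\frac12+\frac\gamma8$. □
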